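\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ein}{E_{\mathrm{in}}}
\newcommand{\Eout}{E_{\mathrm{out}}}
\newcommand{\TPS}{T^{\mathrm{PS}}_N}
\newcommand{\bx}{\boldsymbol{x}}

\begin{document}

\title[A short proof of weak scalability of time parallel Schwarz]{A short proof of the weak scalability of the time parallel Schwarz method for parabolic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{parallel-in-time methods, parallel Schwarz, weak scalability, optimal control, energy identity}
\subjclass[2020]{Primary 65M55; Secondary 49N10, 35Q93}

\begin{abstract}
The time parallel Schwarz method solves the optimality system of a parabolic control problem by exchanging state and adjoint values between adjacent time intervals. Lu and Vanzan showed that its spectral radius is bounded below one uniformly in the number of intervals. Their setting, which we keep, is the linear quadratic distributed control of the heat equation, with intervals of fixed length, exact solves in time, and a spatial discretization that is diagonalizable with positive eigenvalues. We give a short proof of this theorem that neither solves the local problems nor computes the iteration matrix. A known energy identity shows that each interval returns less than a fixed fraction of the energy it receives, and it remains to sum over the intervals. Evaluating one integral then gives the explicit constant of Lu and Vanzan. As a complement, we show that this constant is optimal, and we recover their inclusion region and cluster for the eigenvalues without Toeplitz theory.
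\end{abstract}

\maketitle

\section{Introduction}

The optimality system of a parabolic control problem couples a state that evolves forward in time with an adjoint state that evolves backward. All time levels must then be computed together, which is costly on long horizons. The time parallel Schwarz method (time PSM) cuts the horizon into $N$ intervals and solves on all of them at once. Each interval takes the state from its left neighbor and the adjoint state from its right neighbor. The method is \emph{weakly scalable} if, for intervals of fixed length, the spectral radius of the iteration stays below a constant $C<1$ that does not depend on $N$. For this notion in the elliptic case, see~\cite{Chaouqui2018, Ciaramella2017}.

Schwarz methods in time were analyzed for two intervals in~\cite{GanderKwok2016, GanderLu2024, Kwok2017, LiuWang2016}. Weak scalability for arbitrary $N$ is the main theorem of Lu and Vanzan~\cite[Theorem 1]{LuVanzan2026}. They solve the local problems in closed form, assemble a block Toeplitz iteration matrix, and estimate its spectral radius in two ways. The first uses the largest Euclidean norm of a row of the rescaled matrix.\footnote{In general this quantity does not bound the spectral radius: for the $2\times2$ matrix of ones it equals $\sqrt2$, while the spectral radius is $2$. The conclusion in~\cite{LuVanzan2026} is nevertheless correct, because the rows of the rescaled matrix are mutually orthogonal.} The second uses a theorem of Tilli~\cite{Tilli1998} on non-Hermitian block Toeplitz matrices. They also show, by means of~\cite{Donatelli2012}, that the eigenvalues cluster on two curves.

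Our proof starts from an energy identity that is not new. Liu and Wang~\cite[Theorem 4.1]{LiuWang2016} used it to prove convergence of the time PSM, without a rate; they treat two intervals and remark that the argument extends to more. Energy estimates also underlie the two-interval rates in~\cite{Kwok2017}, and summing interface energies over subdomains is a classical device that goes back to Lions~\cite{Lions1990}. The closest recent work is that of Garai~\cite{Garai2026} on a different algorithm, a ParaDiag iteration on a single interval. He states the same identity and uses it to show that the map from incoming to outgoing endpoint values is nonexpansive. He then computes this map for each spatial mode from a matrix exponential and finds a rotation times a factor smaller than one. That computation, followed by the summation below, would also prove weak scalability.

Our observation is that no such computation is needed. We address three questions in turn:
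\begin{itemize}
\item Why is there a bound $C<1$ independent of $N$? The energy identity is strict, and it concerns one two-dimensional space of solutions that is the same for every interval (Theorem~\ref{thm:main}).
\item What is its value? The dissipated energy is an exact multiple of the sum of the incoming and outgoing energies (Theorem~\ref{thm:constant}).
\item Can it be improved? No, as a determinant shows (Theorem~\ref{thm:spectrum}).
\end{itemize}

Section~\ref{sec:2} recalls the setting of~\cite{LuVanzan2026}. Section~\ref{sec:energy} contains the whole proof of the main theorem. Sections~\ref{sec:constant} and~\ref{sec:spectrum} treat the constant and the spectrum, and Section~\ref{sec:4} concludes. None of the proofs uses a result from the papers above.

\section{Model problem}\label{sec:2}

Let $\Omega\subset\mathbb{R}^d$ be a bounded Lipschitz domain and $Q:=\Omega\times(0,T)$. Given $\hat y\in L^2(Q)$ and $\nu>0$, the control problem is to minimize
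\[
\tfrac12\|y-\hat y\|_{L^2(Q)}^2+\tfrac\nu2\|u\|_{L^2(Q)}^2
\quad\text{subject to}\quad \partial_ty-\Delta y=u,\quad y(0)=y_0,
\]
with Dirichlet data for $y$ on $\partial\Omega$. The optimal control is $u=p/\nu$, where $p$ vanishes on $\partial\Omega$ and (see~\cite[Chapter 3]{Troltzsch2010})
\begin{equation}\label{eq:reduced}
\partial_ty-\Delta y=\nu^{-1}p,\qquad \partial_tp+\Delta p=y-\hat y,\qquad y(0)=y_0,\qquad p(T)=0.
\end{equation}

\subsection{Time parallel Schwarz method}
Fix $\Delta t>0$, and let $N\ge2$, $t_n:=n\Delta t$ and $T=t_N$. At iteration $\ell$, for each $n\in\{1,\dots,N\}$, the time PSM computes a solution $(y_n^\ell,p_n^\ell)$ of the two differential equations in~\eqref{eq:reduced} on $\Omega\times(t_{n-1},t_n)$ such that
\[
y_n^\ell(t_{n-1})=y_{n-1}^{\ell-1}(t_{n-1}),\qquad p_n^\ell(t_n)=p_{n+1}^{\ell-1}(t_n).
\]
The first right-hand side is read as $y_0$ when $n=1$, and the second as $0$ when $n=N$.

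\subsection{Eigendecomposition}
As in~\cite{LuVanzan2026}, we replace $-\Delta$ in both equations by a diagonalizable matrix $A$ with positive eigenvalues $\lambda_1\le\dots\le\lambda_M$. In a basis of eigenvectors the error equations decouple. Fix one eigenvalue $\lambda=\lambda_m$ and put $\beta:=\nu^{-1/2}$. Let $z_n^\ell$ be the corresponding component of the error in $y_n^\ell$, and let $r_n^\ell$ be $\beta$ times that of the error in $p_n^\ell$. On $(t_{n-1},t_n)$, the pair $(z_n^\ell,r_n^\ell)$ solves
\begin{equation}\label{eq:ode}
\dot z=-\lambda z+\beta r,\qquad \dot r=\beta z+\lambda r,
\end{equation}
with
\begin{equation}\label{eq:transmission}
z_n^\ell(t_{n-1})=z_{n-1}^{\ell-1}(t_{n-1}),\qquad r_n^\ell(t_n)=r_{n+1}^{\ell-1}(t_n),
\end{equation}
where $z_0^{\ell-1}:=0$ and $r_{N+1}^{\ell-1}:=0$.

\subsection{Iteration matrix}
We collect the transmitted values in
\[
\bx^\ell:=\bigl(z_1^\ell(t_1),\dots,z_{N-1}^\ell(t_{N-1}),\ r_2^\ell(t_1),\dots,r_N^\ell(t_{N-1})\bigr)^\top\in\mathbb{R}^{2(N-1)}.
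\]
We shall see that the local problems~\eqref{eq:ode}--\eqref{eq:transmission} are uniquely solvable, so that one iteration is a linear map $\bx^\ell=G_N\bx^{\ell-1}$. The matrix $\TPS$ of~\cite{LuVanzan2026} represents this map in the coordinates $z_n(t_n)$ and $(\dot z_{n+1}+\lambda z_{n+1})(t_n)=\beta r_{n+1}(t_n)$. Thus $\TPS$ and $G_N$ are similar, through a permutation and a diagonal scaling.

\section{Scalability analysis}\label{sec:3}

We write $\rho$ for the spectral radius, and $\|\cdot\|_2$ for the Euclidean norm and its induced matrix norm. For a real solution $(z,r)$ of~\eqref{eq:ode} on $[0,\Delta t]$, the incoming and outgoing energies are
\[
\Ein:=z(0)^2+r(\Delta t)^2,\qquad \Eout:=z(\Delta t)^2+r(0)^2 .
\]

\subsection{Analysis with an energy identity}\label{sec:energy}

The following statement contains~\cite[Theorem 1]{LuVanzan2026}.

\begin{theorem}\label{thm:main}
Let $\nu,\Delta t,\lambda>0$. The local problems~\eqref{eq:ode}--\eqref{eq:transmission} are uniquely solvable, and there is a constant $C\in(0,1)$, depending only on $\nu$, $\Delta t$ and $\lambda$, such that
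\[
\rho(\TPS)\le\|G_N\|_2\le C\qquad\text{for every }N\ge2 .
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:ode}, $\frac{d}{dt}(z^2-r^2)=-2\lambda(z^2+r^2)$. Integrating,
\begin{equation}\label{eq:energy}
\Ein-\Eout=2\lambda\int_0^{\Delta t}(z^2+r^2)\,dt .
\end{equation}
Hence $\Eout<\Ein$ for every nonzero solution. In particular, the linear map that sends a solution to its data $(z(0),r(\Delta t))\in\mathbb{R}^2$ is injective. It is then bijective, since the solutions form a two-dimensional space. So $\Eout$ is a quadratic form in the data, and it is smaller than $1$ on the unit circle $\Ein=1$. As the circle is compact, there is $C\in(0,1)$ such that
\begin{equation}\label{eq:local}
\Eout\le C^2\Ein\qquad\text{for every solution.}
\end{equation}

The system~\eqref{eq:ode} is autonomous, so~\eqref{eq:local} holds on each of the $N$ intervals with the same $C$. Summing over the intervals and using~\eqref{eq:transmission}, we obtain
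\begin{align*}
\|\bx^\ell\|_2^2&\le\sum_{n=1}^N\bigl(z_n^\ell(t_n)^2+r_n^\ell(t_{n-1})^2\bigr)\\
&\le C^2\sum_{n=1}^N\bigl(z_n^\ell(t_{n-1})^2+r_n^\ell(t_n)^2\bigr)=C^2\|\bx^{\ell-1}\|_2^2 .
\end{align*}
Since $\bx^{\ell-1}$ is arbitrary, $\rho(\TPS)=\rho(G_N)\le\|G_N\|_2\le C$.
\end{proof}

\begin{remark}
The proof does not depend on diagonalization. Let $A\in\mathbb{R}^{M\times M}$ be any matrix with $A+A^\top$ positive definite, and consider $\dot z=-Az+\beta r$, $\dot r=\beta z+A^\top r$. Then $\frac{d}{dt}(\|z\|_2^2-\|r\|_2^2)=-2z^\top Az-2r^\top Ar$. The same argument, on the unit sphere of $\mathbb{R}^{2M}$, gives a constant $C<1$ that depends only on $\nu$, $\Delta t$ and $A$.
\end{remark}

\subsection{Value of the constant}\label{sec:constant}

To make $C$ explicit, we evaluate the integral in~\eqref{eq:energy}. Let
\[
\sigma:=\sqrt{\lambda^2+\beta^2},\qquad
\theta:=\frac{\lambda}{\sigma}\tanh(\sigma\Delta t),\qquad
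\kappa:=\sqrt{\frac{1-\theta}{1+\theta}} .
\]
Both factors of $\theta$ lie in $(0,1)$, so $0<\kappa<1$.

\begin{theorem}\label{thm:constant}
For $\nu,\Delta t,\lambda>0$, every solution of~\eqref{eq:ode} on $[0,\Delta t]$ satisfies $\Eout=\kappa^2\Ein$. Hence Theorem~\ref{thm:main} holds with $C=\kappa$.
\end{theorem}

\begin{proof}
The matrix $H:=\left[\begin{smallmatrix}-\lambda&\beta\\ \beta&\lambda\end{smallmatrix}\right]$ of~\eqref{eq:ode} is symmetric with eigenvalues $\pm\sigma$. Expanding $(z,r)$ in an orthonormal eigenbasis shows that $f:=z^2+r^2$ is a linear combination of $e^{2\sigma t}$ and $e^{-2\sigma t}$. Each of these two functions, and therefore $f$, satisfies
\[
\int_0^{\Delta t}f\,dt=\frac{\tanh(\sigma\Delta t)}{2\sigma}\bigl(f(0)+f(\Delta t)\bigr).
\]
Since $f(0)+f(\Delta t)=\Ein+\Eout$, the identity~\eqref{eq:energy} reads $\Ein-\Eout=\theta(\Ein+\Eout)$, which is the claim.
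\end{proof}

Both factors of $\theta$ increase with $\lambda$, so the value of $\kappa$ at $\lambda_1$ is a bound for all spatial modes. With $c:=\cosh(\sigma\Delta t)$ and $s:=\sinh(\sigma\Delta t)$, we also have
\begin{equation}\label{eq:rhotilde}
\kappa^2=\frac{\sigma c-\lambda s}{\sigma c+\lambda s}=\frac{\sigma^2+\beta^2s^2}{(\sigma c+\lambda s)^2}.
\end{equation}
The last expression is the quantity $\widetilde\rho(m)$ of~\cite[(25)]{LuVanzan2026}, so $\kappa$ is exactly the constant produced by the proof given there. It is also the modal factor of~\cite[Section 3]{Garai2026}.

\subsection{Location of the spectrum}\label{sec:spectrum}

This subsection is not needed for weak scalability. It shows that $\kappa$ is optimal and recovers the two other spectral results of~\cite{LuVanzan2026}. Put
\[
a:=\frac{\sigma}{\sigma c+\lambda s},\qquad b:=\frac{\beta s}{\sigma c+\lambda s},
\]
so that $a,b>0$ and $a^2+b^2=\kappa^2$ by~\eqref{eq:rhotilde}. Define
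\[
\mathcal D:=\{\mu\in\mathbb{C}:\ |\mu|\le\kappa,\ |\Re\mu|\le a\},\qquad
\Gamma:=\{\mu\in\mathcal D:\ |\mu|=\kappa\}.
\]
In the notation of~\cite{LuVanzan2026}, $a=C_{2,m}$ and $b=-\sqrt\nu\,C_{1,m}$. The set $\mathcal D$ is the region in their Theorem~2, and the pair of arcs $\Gamma$ is the cluster in their Corollary~1.

\begin{theorem}\label{thm:spectrum}
Let $\nu,\Delta t,\lambda>0$. For every $N\ge2$, the eigenvalues of $\TPS$ lie in $\mathcal D$, and
\begin{equation}\label{eq:twosided}
\kappa\,(b/\kappa)^{1/(N-1)}\le\rho(\TPS)\le\kappa .
\end{equation}
For every open set $\mathcal O\supset\Gamma$, the number of eigenvalues outside $\mathcal O$, counted with multiplicity, is bounded independently of $N$.
\end{theorem}

\begin{proof}
We first compute $G_N$; the local formulas also appear in~\cite{Garai2026, LuVanzan2026}. Since $H^2=\sigma^2I$, we have $e^{\pm\Delta tH}=cI\pm(s/\sigma)H$. The first row of $e^{-\Delta tH}$ and the second row of $e^{\Delta tH}$ give
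\[
\sigma z(0)=(\sigma c+\lambda s)z(\Delta t)-\beta s\,r(\Delta t),\qquad
\sigma r(\Delta t)=(\sigma c+\lambda s)r(0)+\beta s\,z(0).
\]
Thus $z(\Delta t)=az(0)+br(\Delta t)$ and $r(0)=ar(\Delta t)-bz(0)$. Let $S$ be the matrix of order $N-1$ with ones on the subdiagonal and zeros elsewhere. Then
\[
G_N=\begin{bmatrix}aS&bI\\-bI&aS^\top\end{bmatrix},\qquad
G_N^\top G_N=\begin{bmatrix}a^2S^\top S+b^2I&0\\0&a^2SS^\top+b^2I\end{bmatrix}.
\]

Let $\mu$ be an eigenvalue of $G_N$ with unit eigenvector $v$. Theorem~\ref{thm:constant} gives $|\mu|\le\kappa$. Moreover,
\[
|\Re\mu|=\tfrac12\bigl|v^*(G_N+G_N^\top)v\bigr|\le\tfrac a2\|S+S^\top\|_2\le a .
\]
Hence $\mu\in\mathcal D$.

The matrix $G_N^\top G_N$ is diagonal, with two entries equal to $b^2$ and $2N-4$ entries equal to $\kappa^2$. So $|\det G_N|=b^2\kappa^{2N-4}$, and the eigenvalues $\mu_1,\dots,\mu_{2N-2}$ of $G_N$ satisfy
\begin{equation}\label{eq:product}
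\prod_{j=1}^{2N-2}\frac{|\mu_j|}{\kappa}=\Bigl(\frac b\kappa\Bigr)^2 .
\end{equation}
The largest factor is at least the geometric mean, which proves~\eqref{eq:twosided}.

Finally, $\mathcal D\setminus\mathcal O$ is compact and does not meet the circle $|\mu|=\kappa$. It therefore lies in a disc $|\mu|\le\kappa e^{-\varepsilon}$, with $\varepsilon>0$ independent of $N$. No factor in~\eqref{eq:product} exceeds one, so this disc contains at most $2\varepsilon^{-1}\log(\kappa/b)$ eigenvalues.
\end{proof}

By~\eqref{eq:twosided}, $\rho(\TPS)\to\kappa=\sqrt{\widetilde\rho(m)}$ as $N\to\infty$, so no smaller constant is valid for all $N$. In particular, the bound $\widetilde\rho(m)$ stated in~\cite[Theorem 2]{LuVanzan2026} should be read with a square root. Theorem~\ref{thm:spectrum} also improves the number of eigenvalues away from $\Gamma$ from $o(N)$ to $O(1)$. We do not address their limiting density along $\Gamma$.

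\section{Conclusion}\label{sec:4}

For the semi-discrete problem of Section~\ref{sec:2}, weak scalability of the time PSM is a property of a single time interval. Each interval dissipates a fixed fraction of the energy it receives, and the transmission conditions pass each outgoing value to at most one neighbor. In every spatial mode, the scaled interface error therefore contracts at each iteration by a factor of at most $\kappa<1$, whatever the number of intervals, and $\kappa$ is the best such factor. A natural next step is to apply the same argument to time discretizations that retain an energy identity.

\end{document}
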